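\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\def\MGT{M^{\mathrm{GT}}}
\def\Ai{\mathrm{Ai}}
\def\Poi{\mathrm{Poi}}
\def\cF{\mathcal{F}}
\def\cN{\mathcal{N}}

\begin{document}

\title{Minimax Risk for Missing Mass Estimation to Third Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the mean squared error of estimating the missing mass of $n$
independent samples from an arbitrary discrete distribution. The minimax
risk was recently shown to be asymptotic to $K/n$, with
$K=0.6080\ldots$. We prove that it equals
$K/n-A/n^{4/3}+B/n^{3/2}+o(n^{-3/2})$. The constant $A=0.8974\ldots$ is
given in closed form through the first zero of the Airy function. The
constant $B$ is identified as the value of an extremal problem for a
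Gaussian sequence whose mean lies in a convex cone, and is shown to lie
between $1.84$ and $2.28$.
\end{abstract}

\section{Introduction}

The missing mass of a sample is the probability that one more draw
produces a symbol not yet seen. It has to be estimated whenever a sample
leaves much of a population unobserved, as happens with words in a
corpus~\cite{GS95} and species in a survey~\cite{CL92}. We first fix
notation.

Let $X^n=(X_1,\ldots,X_n)$ be drawn independently from an unknown
distribution $p=(p_i)$ on the positive integers, and let $N_i(X^n)$ count
the occurrences of $i$. Define
\[
M_j(X^n)\triangleq\sum_i p_i\,\mathbb{I}(N_i=j)\quad(j\ge0),\qquad
\Phi_j(X^n)\triangleq\sum_i\mathbb{I}(N_i=j)\quad(j\ge1).
\]
Then $M_0$ is the missing mass, and $\Phi=(\Phi_1,\Phi_2,\ldots)$ is called
the profile. The risk and worst-case risk of an estimator $\hat M$, and the
minimax risk, are
\[
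R_n(\hat M,p)\triangleq E_p[(\hat M-M_0)^2],\qquad
R_n(\hat M)\triangleq\sup_pR_n(\hat M,p),\qquad
R_n^*\triangleq\inf_{\hat M}R_n(\hat M).
\]
Estimators may be real valued, since clipping to $[0,1]$ never increases
the risk. Throughout, $\lambda=0.852605\ldots$ solves $\lambda e^\lambda=2$,
and
\[
m=e^{-\lambda}=\lambda/2,\qquad K=m+m^2=0.608036\ldots,\qquad
\gamma=3m-1,\qquad \kappa=m\gamma .
\]

\subsection{Good-Turing estimator and previous results}

The Good-Turing estimator~\cite{Good53} is $\MGT\triangleq\Phi_1/n$. Its bias
and deviations were bounded in~\cite{MS00}. Rajaraman, Thangaraj and
Suresh~\cite{RTS17} began the study of $R_n^*$ and proved that
\[
0.25+o(1)\le nR_n^*\le0.6179+o(1).
\]
Acharya, Bao, Kang and Sun~\cite{ABKS18} showed that $nR_n(\MGT)\to K$, and
raised the lower constant to $0.570$. Bounded alphabets and alternative
estimators were studied in~\cite{Skorski21,Painsky23}, and efficiency in
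Poisson mixture models in~\cite{Zhang05}. The closest work to ours is by Yi
and You~\cite{YY26}, who settled the leading term:
\[
R_n^*=K/n+o(1/n).
\]
This does not say whether the Good-Turing estimator can be improved in the
worst case, or by how much.

Second-order minimax terms were first found for the bounded normal mean,
by Levit~\cite{Levit80} and Bickel~\cite{Bickel81}. We use their idea of
correcting an estimator by the logarithmic derivative of an eigenfunction.
An Airy term of order $n^{-4/3}$ was recently obtained in a different
problem, the analysis of randomized experiments, by Sudijono, Dobriban and
Tchetgen Tchetgen~\cite{SDT26}.

\subsection{New results}

We determine the next two terms of $R_n^*$. Let $-a=-2.338107\ldots$ be the
largest zero of the Airy function $\Ai$, and put
$A=a(2\kappa)^{2/3}=0.8974\ldots$. In Theorem~\ref{thm:main}, we show that
\[
R_n^*=\frac Kn-\frac A{n^{4/3}}+\frac B{n^{3/2}}
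+o\left(\frac1{n^{3/2}}\right),\qquad 1.84<B<2.28 .
\]
By comparison, $R_n(\MGT)=K/n+O(n^{-2})$. The third term is not small
relative to the second: at $n=10^6$ their ratio still exceeds $1/5$.

The constant $B$ is defined as follows. For $j\ge1$ and $x\ge0$, let
\[
q_j(x)=e^{-x}x^{j-1}/j!,\qquad g(x)=m+(\lambda-1-x)e^{-x}.
\]
We abbreviate $q_j(\lambda)$ and $q_j'(\lambda)$ to $q_j$ and $q_j'$. For a
finite nonnegative measure $\mu$ on $[0,\infty)$, put $L(\mu)=\int g\,d\mu$,
and let $E_\mu$ refer to a sequence $G$ of independent variables
\begin{equation}
G_j\sim\cN\Big(\int q_j(x)\,d\mu(x),\ q_j\Big),\qquad j\ge1 .\label{eq:model}
\end{equation}
Let $\cF$ be the space of real sequences $(f(j))_{j\ge0}$ such that
$f(0)=0$, $f(j)/j$ is eventually constant, and
$\sum_jf(j)q_j=\sum_jjf(j)q_j=0$. Write $f\cdot y=\sum_{j\ge1}f(j)y_j$. A
\emph{test function} is a function
\[
u(y)=\phi(f_1\cdot y,\ldots,f_r\cdot y),\qquad f_1,\ldots,f_r\in\cF,
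\]
where $r$ is arbitrary and $\phi$ is smooth and bounded together with each
of its derivatives. Set
\[
\partial u=\gamma^{-1}\,\partial u/\partial y_1,\qquad
b_u(\mu)=E_\mu[u(G)],\qquad r_u(\mu)=E_\mu[u(G)^2+\partial u(G)].
\]
Call $\ell>0$ \emph{feasible} if for every $\epsilon>0$ some test function
satisfies
\begin{equation}
r_u(\mu)\le\epsilon\quad\text{and}\quad
b_u(\mu)\ge\frac1{L(\mu)+\ell}-\epsilon\qquad\text{for all }\mu .
\label{eq:feasible}
\end{equation}
Then
\begin{equation}
B\triangleq\inf\{\ell:\ell\text{ is feasible}\}.\label{eq:B}
\end{equation}
Informally, \eqref{eq:model} describes the profile near the distributions
that are worst for the Good-Turing estimator, and \eqref{eq:feasible} asks
how far a correction can push that estimator upward without raising its
risk there. We do not have a closed form for $B$.

Section~\ref{sec:upper} analyzes corrections of the Good-Turing estimator
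and proves the upper bound. Section~\ref{sec:lower} proves the matching
lower bound, and Section~\ref{sec:B} bounds $B$ numerically.

\section{Risk of Corrected Good-Turing Estimators}
\label{sec:upper}

The letters $c,C$ denote positive constants that may change from line to
line and do not depend on $n$, $p$ or $\mu$. It is convenient to let $p$
have a \emph{diffuse part}, whose draws are always new symbols and whose
mass is counted in $M_0$. Splitting this part into many equal atoms, and
merging a small tail of atoms, shows that the law of $(\Phi,M_0,\ldots,M_n)$
is a weak limit of such laws for finitely supported distributions. So
allowing a diffuse part does not change the worst-case risk of a function of
the profile, and the uniform estimates below extend to this case.

We have $g(\lambda)=0$, $g(0)=\gamma$ and $g'(x)=(x-\lambda)e^{-x}$. Hence
$g(x)\ge c\min\{1,(x-\lambda)^2\}$. Let $\nu_p$ be the probability measure
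that puts mass $p_i$ at $np_i$ for each $i$, and the diffuse mass at $0$.
Define
\[
L_p=L(\nu_p),\qquad d_p=\Big|\int e^{-x}d\nu_p-m\Big|,\qquad
\varepsilon_p=L_p+d_p+n^{-1/2}.
\]
If $\varphi$ is bounded and smooth, then
$|\varphi(x)-\varphi(\lambda)+\varphi'(\lambda)(e^{-x}-m)/m|\le Cg(x)$.
Therefore
\begin{equation}
\Big|\int\varphi\,d\nu_p-\varphi(\lambda)\Big|\le C(L_p+d_p).\label{eq:smooth}
\end{equation}

For $f\in\cF$, let $\tilde f(x)=\sum_jf(j)q_j(x)$ and
$\|f\|^2=\sum_jf(j)^2q_j$. Then $E[f(\Poi(x))]=x\tilde f(x)$, and the two
linear constraints defining $\cF$ say that
$\tilde f(\lambda)=\tilde f'(\lambda)=0$. Since $\sum_jjq_j(x)=1$, the
sequence
\[
f_*(j)=mj+(\lambda-1)\mathbb{I}(j=1)-2\,\mathbb{I}(j=2)
\]
has $\tilde f_*=g$ and belongs to $\cF$. Put $Y(y)=f_*\cdot y$. Then
$\partial Y=1$ and
\[
Y(G)\sim\cN(L(\mu),\sigma^2),\qquad\sigma^2=\|f_*\|^2=m-m^2+2m^3 .
\]
We also write $\mu_t=\mu+(t/\gamma)\delta_0$. Passing from $\mu$ to $\mu_t$
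shifts only $G_1$, by $t/\gamma$, so
\begin{equation}
L(\mu_t)=L(\mu)+t,\qquad
E_\mu[\partial u]=\frac{d}{dt}\,b_u(\mu_t)\Big|_{t=0}.\label{eq:shift}
\end{equation}
In the sampling model, the role of $G$ is played by
$\hat G\triangleq\Phi(X^n)/\sqrt n$. One more draw changes $f\cdot\Phi(X^k)$
by a bounded amount, with conditional mean
\[
\Gamma_f(X^k)=\sum_{j\ge0}\big(f(j+1)-f(j)\big)M_j(X^k).
\]

\begin{lemma}\label{lem:moments}
Fix $f\in\cF$. For all $p$ and $|k-n|\le n^{2/3}$,
\[
\|M_0(X^k)-m\|_2+\|\Gamma_f(X^k)\|_2\le C(\varepsilon_p+|k-n|/n).
\]
Moreover, $f\cdot\hat G$ has mean $\sqrt n\int\tilde f\,d\nu_p+O(n^{-1/2})$,
and differs from its mean by more than $x$ with probability at most
$2e^{-cx^2}$.
\end{lemma}
\begin{IEEEproof}
For fixed $j$, the binomial probability $\binom kjs^j(1-s)^{k-j}$ equals
$e^{-ks}(ks)^j/j!+O(1/k)$, uniformly in $s\in[0,1]$. Indeed, their ratio is
$1+O((1+k^2s^2)/k)$ if $ks\le\sqrt k$, and otherwise both are $O(1/k)$.
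Hence
\begin{equation}
E[M_j(X^k)]=\int\frac{e^{-x}x^j}{j!}\,d\nu_p+O\Big(\frac{1+|k-n|}n\Big).
\label{eq:EM}
\end{equation}
Multinomial counts are negatively associated~\cite{JP83}, so the indicators
$\mathbb{I}(N_i\le j)$ have nonpositive covariances. The variance of
$M_0+\cdots+M_j$ is thus at most $\sum_ip_i^2P(N_i\le j)\le C/n$. With
\eqref{eq:smooth}, this gives
$\|M_j(X^k)-e^{-\lambda}\lambda^j/j!\|_2\le C(\varepsilon_p+|k-n|/n)$. The
first claim follows, because the increments of $f$ are eventually constant,
$\sum_jM_j=1$, and
\[
\sum_{j\ge0}\big(f(j+1)-f(j)\big)e^{-\lambda}\lambda^j/j!
=(x\tilde f)'(\lambda)=0 .
\]
The mean of $f\cdot\hat G$ follows from \eqref{eq:EM}, since
$E[\Phi_j]=(n/j)E[M_{j-1}(X^{n-1})]$ and $\sum_jj\Phi_j=n$. The tail bound
is the bounded differences inequality.
\end{IEEEproof}

\begin{lemma}\label{lem:clt}
Along any sequence of discrete distributions with $L_p\to0$, the variables
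$f\cdot\hat G-\sqrt n\int\tilde f\,d\nu_p$, $f\in\cF$, converge in
finite-dimensional distributions to $f\cdot G$ under $\mu=0$.
\end{lemma}
\begin{IEEEproof}
By linearity, one nonzero $f$ suffices. Let $F_k=f\cdot\Phi(X^k)$, and let
$N\sim\Poi(n)$ be independent of the draws. Then $F_N$ is a sum of
independent terms $f(\Poi(np_i))$ and has mean $n\int\tilde f\,d\nu_p$.
Since $f$ has bounded increments, $x^{-1}\mathrm{var}[f(\Poi(x))]$ is bounded
and continuous. Also $\nu_p\to\delta_\lambda$ weakly. So
$\mathrm{var}(F_N)/n\to\|f\|^2$, and the terms with
$np_i\notin[\lambda/2,2\lambda]$ contribute $o(n)$ to the variance. The other
$O(n)$ terms have bounded third moments, so Lyapunov's theorem gives the
claim for $F_N$.

Now split $F_k-F_n$ into bounded martingale differences and their
compensators $\Gamma_f$. Lemma~\ref{lem:moments} gives
$E|F_k-F_n|\le C|k-n|^{1/2}+o(1)|k-n|$ for $|k-n|\le n^{2/3}$. Hence
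$F_N-F_n=o_P(\sqrt n)$.
\end{IEEEproof}

We turn to the risk. Expanding the square gives the exact formula
of~\cite[Sec.~II]{RTS17}:
\[
nR_n(\MGT,p)=\sum_{i\ne i'}p_ip_{i'}(1-p_i-p_{i'})^{n-2}
\big[n(p_i+p_{i'})^2-1\big]
+\sum_i\big[p_i(1-p_i)^{n-1}+np_i^2(1-p_i)^n\big].
\]
We have $ns^2(1-s)^{n-2}\le C/n$ on $[0,1]$. Replacing the other powers by
exponentials and restoring the terms $i=i'$ also costs $O(1/n)$. Using
$\lambda=2m$, we get
\begin{align}
nR_n(\MGT,p)&=\int(1+x)e^{-x}d\nu_p-\Big(\int e^{-x}d\nu_p\Big)^2+O(1/n)
\nonumber\\
&=K-L_p-d_p^2+O(1/n).\label{eq:GT}
\end{align}
The uniform distribution on $\lceil n/\lambda\rceil$ symbols then shows that
$R_n(\MGT)=K/n+O(n^{-2})$.

Every estimator that depends only on the profile can be written as
\begin{equation}
\hat M=\MGT+2\kappa\,U(\Phi)/\sqrt n .\label{eq:est}
\end{equation}
Write $M_0'=M_0(X^{n-1})$, $\Phi'=\Phi(X^{n-1})$ and $e_1=(1,0,\ldots)$. By
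exchangeability,
\[
E[\MGT U]=E[\mathbb{I}(X_n\text{ does not occur in }X^{n-1})\,U]
=E[M_0'U(\Phi'+e_1)].
\]
Together with \eqref{eq:GT}, this proves the following.

\begin{lemma}\label{lem:risk}
Let $J_p=E_p[M_0'U(\Phi'+e_1)-M_0U(\Phi)]$. Uniformly in $p$ and $U$, the
estimator \eqref{eq:est} satisfies
\[
nR_n(\hat M,p)=K-L_p-d_p^2+4\kappa^2E_p[U^2]+4\kappa\sqrt n\,J_p+O(1/n).
\]
\end{lemma}

\subsection{Construction of the correction}

A function satisfying \eqref{eq:feasible} may behave irregularly when $Y$ is
large. We first replace it by one with a prescribed tail. To switch between
two functions without creating cross terms, we split $G$ into two independent
noisy copies. This device is known as data fission~\cite{LDWR21}.

\begin{lemma}\label{lem:glue}
Let $\ell_0$ be feasible and $\ell>\ell_0$. There is a test function
$u=\phi(Y,f_2\cdot y,\ldots,f_r\cdot y)$ with the following properties.
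\begin{enumerate}
\item For every $t\ge0$, $\sup\{r_u(\mu):L(\mu)\le t\}<0$.
\item As $z=Y+\ell\to\infty$, uniformly in the other arguments of $\phi$,
\[
u=z^{-1}+O(z^{-5/2}),\qquad u^2+\partial u=-\tfrac12z^{-7/2}+O(z^{-4}),
\]
and the first and second derivatives of $\phi$ are $O(z^{-2})$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Choose $\tau>0$ so that $\alpha=\sqrt{1+\tau^2}$ satisfies
$\alpha\ell_0<\ell$. Let $\xi$ be an independent copy of the noise in
\eqref{eq:model}. Then $G^+=G+\tau\xi$ and $G^-=G-\xi/\tau$ are independent,
and $G^+/\alpha$ follows \eqref{eq:model} with parameter $\mu/\alpha$.

Fix a smooth function $v$ on $\mathbb{R}$ that vanishes for $z\le0$ and equals
$z^{-1}+z^{-5/2}$ for $z\ge1$. Fix a smooth nonincreasing $\chi$ that equals
$1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $S$ be large,
$\delta=S^{-4}$ and $\epsilon=S^{-7}$, and let $u_0$ satisfy
\eqref{eq:feasible} with $\ell_0$ and $\epsilon$. Define
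\[
V_1=\frac{1-\delta}{\alpha}\,u_0(G^+/\alpha),\qquad V_2=v(Y(G^+)+\ell),
\qquad Q=\chi(Y(G^-)-S),
\]
and $u(G)=E[QV_1+(1-Q)V_2\mid G]$. This is a test function.

For $z\ge1$ we have $v^2+v'=-\frac12z^{-7/2}+z^{-5}$. The function
$E[V_2\mid G]$ is a Gaussian smoothing of $v$. It equals $v(z)+O(z^{-3})$,
its derivative is $v'(z)+O(z^{-4})$, and its second derivative is
$O(z^{-3})$. For fixed $S$, the remainder $E[Q(V_1-V_2)\mid G]$ and its
derivatives are $O(e^{-cz^2})$. This proves the second property.

In the rest of the proof, constants do not depend on $S$. Write $L=L(\mu)$,
$\beta=1/(L+\alpha\ell_0)$, $b_i=E_\mu[V_i]$ and
$r_i=E_\mu[V_i^2]+\frac d{dt}E_{\mu_t}[V_i]|_{t=0}$. Since
\[
r_1=(1-\delta)\alpha^{-2}
\big(r_{u_0}(\mu/\alpha)-\delta E_{\mu/\alpha}[u_0^2]\big),
\]
condition \eqref{eq:feasible} gives
\[
b_1\ge\beta-\delta\beta-\epsilon,\qquad r_1\le-\delta\beta^2/2+C\epsilon .
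\]
Both $b_2$ and $r_2$ are bounded. As $\alpha\ell_0<\ell$, there is a constant
$L_0$ such that $b_2\le\beta$ and $r_2\le-\frac14L^{-7/2}$ for $L\ge L_0$.

Let $h(L)=E_\mu[Q]$. Then $h'\le0$, and the Cram\'er-Rao inequality gives
$h'^2\le C\,\mathrm{var}(Q)\le Ch(1-h)$. Jensen's inequality, the
independence of $G^+$ and $G^-$, and \eqref{eq:shift} yield
\[
r_u\le hr_1+(1-h)r_2+|h'|(b_2-b_1).
\]
For $S$ large, we bound this in three ranges.
\begin{itemize}
\item If $L\le L_0$, then $1-h$ and $|h'|$ are $O(e^{-cS^2})$, so
$r_u\le-cS^{-4}$.
\item If $L_0\le L\le2S$, we use
$|h'|\delta\beta\le\delta h\beta^2/4+C\delta(1-h)$ to get
\[
r_u\le-\tfrac14\delta h\beta^2-(1-h)\big(\tfrac14L^{-7/2}-C\delta\big)
+C\epsilon\le-cS^{-6}+CS^{-7}<0 .
\]
\item If $L\ge2S$, then $h$ and $|h'|$ are $O(e^{-cL^2})$, so
$r_u\le-\frac18L^{-7/2}$.
\end{itemize}
This proves the first property.
\end{IEEEproof}

Next we bring in the Airy function, which solves $\Ai''(x)=x\Ai(x)$. Let
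\begin{equation}
T=(4\kappa^2\sqrt n)^{1/3},\qquad\text{so that}\qquad
4\kappa^2T^{-3}=n^{-1/2},\qquad4\kappa^2aT^{-2}=An^{-1/3}.\label{eq:T}
\end{equation}
For $x>0$, put $\rho(x)=\Ai'(x-a)/\Ai(x-a)-1/x$. The zero $-a$ is simple and
$\Ai''(-a)=0$, so $\rho$ is smooth at $0$ with $\rho(0)=0$. Extend it
smoothly to $\mathbb{R}$, with $\rho=0$ on $(-\infty,-1]$. The standard
expansion $\Ai'(x)/\Ai(x)\sim-\sqrt x-1/(4x)+\cdots$, which may be
differentiated, shows that $\rho'$ and $\rho''$ are bounded. The function
$w(z)=T^{-1}\rho(z/T)$ therefore satisfies
\begin{gather}
|w(z)|\le C|z|T^{-2},\qquad|w'(z)|+|w''(z)|\le CT^{-2},\label{eq:wbound}\\
w'+w^2+2w/z=zT^{-3}-aT^{-2}\qquad(z>0).\label{eq:wode}
\end{gather}
Our estimator is \eqref{eq:est} with
\begin{equation}
U=u(\hat G)+(1-T^{-3/2})\,w(z),\qquad z=Y(\hat G)+\ell,\label{eq:U}
\end{equation}
where $u$ is given by Lemma~\ref{lem:glue}.

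\subsection{Upper bound on risk}

Regard $U$ as a function of the $r$ statistics $f_k\cdot\hat G$, where
$f_1=f_*$. Let $H$ be the largest absolute value of its first and second
derivatives within distance $1$ of the observed point. Write
\[
J_p=E\big[M_0'\big(U(\Phi'+e_1)-U(\Phi)\big)\big]+E[(M_0'-M_0)U].
\]
The last term is $O(\|U\|_2/n)$, because
$E[(M_0'-M_0)^2]=\sum_ip_i^3(1-p_i)^{n-1}\le C/n^2$. In the first term,
expand both values of $U$ about $\Phi'$ and condition on $X^{n-1}$. If $U_k$
is the $k$th partial derivative at $\Phi'$, the result is
\[
n^{-1/2}\sum_{k=1}^rE\big[U_k\,M_0'\big(f_k(1)-\Gamma_{f_k}(X^{n-1})\big)\big]
+O(\|H\|_2/n).
\]
By Lemma~\ref{lem:moments}, the factor multiplying $U_k$ is within
$C\varepsilon_p$ of $mf_k(1)$ in $L^2$. Also
$m\sum_kf_k(1)U_k=\kappa\,\partial U+O(H/\sqrt n)$. Lemma~\ref{lem:risk}
now gives
\begin{gather}
nR_n(\hat M,p)\le K-L_p-d_p^2+4\kappa^2E[U^2+\partial U]+\mathcal{E},
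\label{eq:stein}\\
\mathcal{E}=C\big(\varepsilon_p\|H\|_2+n^{-1/2}\|U\|_2+n^{-1}\big).\nonumber
\end{gather}
We claim that along every sequence of discrete distributions,
\begin{equation}
nR_n(\hat M,p)\le K-An^{-1/3}+\ell n^{-1/2}+o(n^{-1/2}).\label{eq:goal}
\end{equation}
Put $t=\sqrt n\,L_p$. By Lemma~\ref{lem:moments}, $z$ has mean
$t+\ell+O(n^{-1/2})$ and uniformly sub-Gaussian deviations. After passing to
a subsequence, either $t$ is bounded or $t\to\infty$.

Suppose that $t$ is bounded. Then $\mathcal{E}\to0$, and by \eqref{eq:wbound}
the terms involving $w$ tend to $0$. The function $u^2+\partial u$ is bounded
and Lipschitz, so Lemma~\ref{lem:clt} gives
$E[U^2+\partial U]=r_u(\sqrt n\,\nu_p)+o(1)$. By the first property in
Lemma~\ref{lem:glue}, $\limsup nR_n(\hat M,p)<K$, which implies
\eqref{eq:goal}.

Suppose that $t\to\infty$. The event $|z-t|>t/2$ has probability
$O(e^{-ct^2})$. The second property in Lemma~\ref{lem:glue} and
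\eqref{eq:wbound} thus give $\|H\|_2\le C(t^{-2}+T^{-2})$ and
$\|U\|_2\le C(t^{-1}+tT^{-2})$. We have
$Cd_p\|H\|_2\le d_p^2+O(\|H\|_2^2)$ and $L_pt^{-2}=o(T^{-3})$, so
\[
\mathcal{E}\le d_p^2+C(t^{-4}+T^{-2}L_p)+o(T^{-3}).
\]
Further,
\[
U^2+\partial U\le u^2+\partial u+(1-T^{-3/2})(w'+w^2+2uw).
\]
The same property and \eqref{eq:wode} give
\begin{align*}
E[u^2+\partial u]&\le-ct^{-7/2},\\
E[w'+w^2+2uw]&=(t+\ell)T^{-3}-aT^{-2}+O(T^{-2}t^{-3/2})+o(T^{-3}).
\end{align*}
By Young's inequality, $T^{-2}t^{-3/2}\le t^{-4}+T^{-16/5}$. Substituting in
\eqref{eq:stein} and using \eqref{eq:T}, we obtain
\[
nR_n(\hat M,p)\le K-An^{-1/3}+\ell n^{-1/2}-(T^{-3/2}-CT^{-2})L_p
-(ct^{-7/2}-Ct^{-4})+o(T^{-3}).
\]
Both differences in parentheses are eventually positive, so \eqref{eq:goal}
holds. Since $\ell>B$ was arbitrary, we have proved the following.

\begin{theorem}\label{thm:upper}
The minimax risk satisfies
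$\limsup_{n\to\infty}n^{3/2}\big(R_n^*-K/n+An^{-4/3}\big)\le B$.
\end{theorem}

\section{Lower Bounds on the Minimax Risk}
\label{sec:lower}

We now show that any sequence of good estimators produces solutions of
\eqref{eq:feasible}. There are two steps. The first derives versions of the
two inequalities in the sampling model. The second transfers them to the
Gaussian model.

It suffices to treat functions of the profile. Indeed, average a
$[0,1]$-valued estimator over all orderings of the sample and all relabelings
of $\{1,\ldots,k\}$. This gives a function of the profile whose risk, for $p$
supported on $\{1,\ldots,k\}$, is at most the original worst-case risk. There
are finitely many profiles of size $n$, so we may take a subsequential limit
as $k\to\infty$. The limit obeys the same bound for all finitely supported
$p$, and hence for all $p$, with or without a diffuse part.

Throughout this section, suppose that for a real number $\ell_0$ and
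infinitely many $n$, an estimator of the form \eqref{eq:est} satisfies
\begin{equation}
nR_n(\hat M,p)\le K-An^{-1/3}+\ell_0n^{-1/2}\qquad\text{for all }p.
\label{eq:hyp}
\end{equation}
Limits are taken along these $n$. Fix $\ell>\max\{\ell_0,0\}$. By
\eqref{eq:GT}, \eqref{eq:hyp} and the triangle inequality,
\begin{equation}
E_p[U^2]\le C\qquad\text{for all }p.\label{eq:L2}
\end{equation}

\subsection{Lower bounds via a differential inequality}

Bounding a minimax risk through a differential inequality for the bias is a
method of Hodges and Lehmann~\cite{HL51}; see also~\cite{BL91}. Here the
inequality comes from an exact identity along one path. For $t\ge0$, put
$s=t/(\gamma\sqrt n)$. Let $p^t$ be obtained from $p$ by multiplying all
masses by $e^{-s}$ and adding diffuse mass $1-e^{-s}$. Let
$\Delta_p=\sqrt n\,(L_p+d_p^2)$.

\begin{lemma}\label{lem:ode}
Fix $S>0$. Uniformly over $p$ with $\Delta_p\le S$ and over $\tau\in[0,2]$,
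\begin{gather}
E_{p^\tau}[U]-E_p[U]+\int_0^\tau E_{p^t}[U^2]\,dt\le o(1),\label{eq:ode1}\\
E_p[U]\ge\frac1{\Delta_p+\ell}-o(1).\label{eq:ode2}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Let $0\le t\le T\log n$, so that $s=O(n^{-1/3}\log n)$. We have
$d_p=O(n^{-1/4})$ and $d_{p^t}=d_p+O(s)$. By Taylor's formula and
\eqref{eq:smooth} applied to $g+xg'$,
\[
L_{p^t}=(1-e^{-s})\gamma+e^{-s}\!\int g(xe^{-s})\,d\nu_p
=L_p+\gamma s+O\big(s(L_p+d_p)+s^2\big).
\]
Hence $\Delta_{p^t}=\Delta_p+t+o(1)$. Also, by Lemma~\ref{lem:moments},
$\|M_0-m\|_2=O(n^{-1/4})$ under $p^t$.

We differentiate $E_{p^t}[M_0U]$ in $s$. For a fixed sample, $1-M_0$ is
proportional to $e^{-s}$, so $dM_0/ds=1-M_0$. The derivative of the law of one
draw is the law of a diffuse draw minus $p^t$. If $X_n$ is diffuse, then
$M_0=M_0'$ and $\Phi=\Phi'+e_1$. By symmetry in the $n$ draws,
\[
\frac d{ds}E_{p^t}[M_0U]=E_{p^t}[(1-M_0)U]+nJ_{p^t}.
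\]
So $\beta(t)=E_{p^t}[M_0U]/m$ satisfies
$\sqrt n\,J_{p^t}=\kappa\beta'(t)+O(n^{-1/2}\|U\|_2)$. Insert this in
Lemma~\ref{lem:risk}, and use \eqref{eq:hyp}, \eqref{eq:T} and
$Cn^{-1/2}\|U\|_2\le n^{-1/4}\|U\|_2^2+O(n^{-3/4})$. We get
\begin{equation}
\beta'+(1-n^{-1/4})E_{p^t}[U^2]\le\big(t+\Delta_p+\ell_0+o(1)\big)T^{-3}-aT^{-2}.
\label{eq:riccati}
\end{equation}
By \eqref{eq:L2}, $\beta(t)=E_{p^t}[U]+o(1)$. Integrating \eqref{eq:riccati}
over $[0,\tau]$ proves \eqref{eq:ode1}.

The Cauchy-Schwarz inequality gives $\beta^2\le(1+Cn^{-1/4})E_{p^t}[U^2]$. So
the left side of \eqref{eq:riccati} is at least $\beta'+c_n\beta^2$, where
$c_n=1-Cn^{-1/4}$. The right side is $O(T^{-2}\log n)$, so multiplying it by
$c_n$ changes it by $o(T^{-3})$. Since $\ell>\ell_0$, the function
$y=c_n\beta$ satisfies, for large $n$,
\[
y'+y^2\le(t+\Delta_p+\ell)T^{-3}-aT^{-2}=\frac{\psi''}{\psi},\qquad
\psi(t)=\Ai\Big(\frac{t+\Delta_p+\ell}T-a\Big)>0 .
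\]
It follows that $\zeta=\psi\psi'-\psi^2y$ satisfies $\zeta'\ge\zeta^2/\psi^2$.
If $\zeta(0)>0$, then $\zeta$ stays positive, and integration gives
\[
\frac1{\zeta(0)}\ge\int_0^{T\log n}\frac{dt}{\psi^2}\ge e^{c(\log n)^{3/2}},
\]
because $\Ai(x)\le e^{-2x^{3/2}/3}$ for large $x$. As $\psi(0)\ge c/T$, we
have $\zeta(0)/\psi(0)^2\le o(1)$ whatever the sign of $\zeta(0)$. Therefore
\[
y(0)\ge\frac{\psi'(0)}{\psi(0)}-o(1)=\frac1{\Delta_p+\ell}-o(1),
\]
which proves \eqref{eq:ode2}.
\end{IEEEproof}

\subsection{Lower bounds via the Gaussian model}

To apply an estimator to $G$, we simulate a profile from $G$, as in Le Cam's
comparison of experiments~\cite{LeCam86}. The simulation must be accurate for
all coordinates of the profile at once, and uniformly over an
infinite-dimensional set of measures. We begin with one coordinate.

\begin{lemma}\label{lem:one}
Let $V\sim\cN(\Lambda,s^2)$, with $s>0$ known and $\Lambda\ge s^2$ unknown.
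There is a randomized function of $V$ whose law is within $s/\sqrt\Lambda$ of
$\Poi(\Lambda)$ in total variation. If $s\ge1$, there is another whose law is
within $Cs^{-1/2}$.
\end{lemma}
\begin{IEEEproof}
For the first, output a $\Poi(V_+)$ variable. The Hellinger bound gives
$d_{\mathrm{TV}}(\Poi(x),\Poi(\Lambda))\le|\sqrt x-\sqrt\Lambda|
\le|x-\Lambda|/\sqrt\Lambda$, and $E|V_+-\Lambda|\le s$.

For the second, add to $V$ centered normal noise of variance
$\max\{V-s^2,s^{3/2}\}$, and round to the nearest nonnegative integer. Recall
that $d_{\mathrm{TV}}(\cN(0,v),\cN(0,v'))\le C|v-v'|/\min\{v,v'\}$.
Conditioning on $V$, we may replace the added variance by
$\max\{\Lambda-s^2,s^{3/2}\}$ at cost $CE|V-\Lambda|/s^{3/2}\le Cs^{-1/2}$.
The sum is then normal with mean $\Lambda$ and variance in
$[\Lambda,\Lambda+s^{3/2}]$, so it is within $Cs^{-1/2}$ of
$\cN(\Lambda,\Lambda)$. Finally, a sum of independent Bernoulli variables
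with variance $v$ is within $C/\sqrt v$ in total variation of the rounded
normal with the same mean and variance~\cite[Thm.~7.1]{CGS11}. Taking limits
gives the same bound for $\Poi(\Lambda)$.
\end{IEEEproof}

\begin{lemma}\label{lem:sim}
There are a randomized map from $G$ to a profile $\Psi$ of size $n$, not
depending on $\mu$, and random distributions $P_\mu$, with the following
properties. For every function $F$ on profiles, $E[F(\Psi)\mid G]$ is a test
function. Moreover, for each fixed $S$, uniformly over $L(\mu)\le S$:
\begin{enumerate}
\item The law of $\Psi$ under $\mu$ is within $o(1)$, in total variation, of
the unconditional law of the profile of $n$ draws from $P_\mu$.
\item $\Delta_{P_\mu}=\Delta^*+o_P(1)$, where $\Delta^*\ge0$ and
$E[\Delta^*]=L(\mu)+o(1)$.
\item For $t\in[0,1]$, $P_{\mu_t}$ has the law of $(P_\mu)^{\vartheta(t)}$,
where $\vartheta$ is a random function with $\vartheta(0)=0$ and
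$\sup_t|\vartheta'(t)-1|=o_P(1)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
\emph{The distributions.} Form $\mu^*$ by replacing the part of $\mu$ on
$|x-\lambda|<1/\log n$ with an atom at $\lambda+1/\log n$, chosen so that
$L(\mu^*)=L(\mu)$. The total mass of $\mu^*$ is then $O(\log^2n)$. Let
$W=\log^3n$, and let $(\eta_0,\eta_1)$ be uniform on $[2W,3W]\times[0,W]$.
Given $\eta$, define the measure
\[
\Xi=(n+\eta_0\sqrt n)\,\delta_{\lambda+\eta_1/\sqrt n}+\sqrt n\,\mu^*
+n^{2/5}e^{-x}dx .
\]
The last term will supply extra Poisson noise in the high coordinates of the
profile. Take symbols whose weights form a Poisson process on $(0,\infty)$
with intensity $\Xi(dx)/x$, and a diffuse part of weight $\Xi(\{0\})$. Call
the symbols produced by the first term \emph{main}. Let $\Sigma$ be the total
weight, and obtain $P_\mu$ by dividing all weights by $\Sigma$.

Given $\eta$, the main weight has mean $n+\eta_0\sqrt n$ and variance $O(n)$.
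The remaining weight has mean $O(W\sqrt n)$. Hence $\Sigma=n+O_P(W\sqrt n)$.
Passing from $\mu$ to $\mu_t$ only adds diffuse weight $t\sqrt n/\gamma$, so
the third property holds with
\[
\vartheta(t)=\gamma\sqrt n\,\log\big(1+t\sqrt n/(\gamma\Sigma)\big).
\]
The main symbols have $np_i=\lambda+O_P(W/\sqrt n)$ and total probability
$1-O_P(W/\sqrt n)$. So both $d_{P_\mu}^2$ and their contribution to
$L_{P_\mu}$ are $O_P(W^2/n)$. Since $g$ and $xg'$ are bounded, replacing
$\Sigma$ by $n$ in the rest of $L_{P_\mu}$ also costs $O_P(W^2/n)$. The second
property therefore holds with
\[
\Delta^*=n^{-1/2}\Big(\gamma\,\Xi(\{0\})
+\sum_{\text{non-main weights }x}xg(x)\Big),
\]
whose mean is $L(\mu)+O(n^{-1/10})$.

Now draw $\Poi(\Sigma)$ samples from $P_\mu$. Given only $\eta$, the
coordinates of their profile are independent Poisson variables, by the marking
theorem. Their means are $\Lambda_j=\int q_j(x)\,d\Xi$. Put
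$\pi_j=n^{2/5}2^{-j}/j$, the contribution of the last term of $\Xi$. Since
$q_j(\lambda+x)\ge e^{-x}q_j$ for $x\ge0$, and $\eta_0\ge2\eta_1$, we have for
large $n$
\begin{equation}
\Lambda_j\ge nq_j+\pi_j .\label{eq:Lambda}
\end{equation}
Also $\sum_{j>n}\Lambda_j=o(1)$, where for the term $\sqrt n\,\mu^*$ we use
$\sum_{j>n}q_j(x)\le1/n$. By Chebyshev's inequality, the main symbols alone
supply at least $n$ draws with probability $1-o(1)$. A uniformly chosen
subsample of size $n$ then consists of $n$ draws from $P_\mu$, and its profile
can be generated from the full profile. (If there are fewer than $n$ draws,
output a fixed profile.) So it remains to simulate the mixture over $\eta$ of
$\bigotimes_{j\le n}\Poi(\Lambda_j)$.

\emph{The simulation.} Keep the first $n$ coordinates of all sequences, and
give $\mathbb{R}^n$ the inner product
$\langle y,y'\rangle=\sum_jy_jy_j'/q_j$. In it the noise of $G$ is standard
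normal. Let $\Pi$ be the orthogonal projection onto the complement of
$q=(q_j)$ and $q'=(q_j')$. Generate $\eta$ and two independent copies
$\xi,\xi'$ of the noise, and set
\[
\tilde G=\Pi G+(\xi-\Pi\xi)+\xi'/n+\eta_0q+\eta_1q',\qquad
V=nq+\pi+\sqrt n\,\tilde G .
\]
Each coordinate of $\Pi G$ has the form $f\cdot G$ with $f\in\cF$. The term
$\xi'/n$ convolves with a nondegenerate normal density. Hence the conditional
mean given $G$ of any bounded function of $V$ is a test function.

Let $\theta=\int q(x)\,d\mu$ and $\theta^*=\int q(x)\,d\mu^*$. Given $\eta$,
the vector $\tilde G$ is normal with mean $\Pi\theta+\eta_0q+\eta_1q'$ and
covariance $1+n^{-2}$ times the identity. Near $\lambda$, the first three
derivatives of $x\mapsto q(x)$ are bounded in our norm, uniformly in $n$. Each
of the following changes costs $o(1)$ in total variation.
\begin{itemize}
\item Drop the factor $1+n^{-2}$. The relative entropy is $O(n^{-3})$.
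\item Replace $\Pi\theta$ by $\Pi\theta^*$. Near $\lambda$, Taylor's formula
gives $\Pi q(x)=g(x)\big(\Pi q''(\lambda)/m+O(|x-\lambda|)\big)$. So the
difference has norm $O(1/\log n)$.
\item Replace $\Pi\theta^*$ by $\theta^*=\Pi\theta^*+\alpha_0q+\alpha_1q'$.
Both $|\langle\theta^*,q\rangle|$ and $|\langle\theta^*,q'\rangle|$ are at most
$C\sum_jj\theta^*_j=O(\log^2n)$, and the Gram matrix of $q,q'$ has a
nonsingular limit. So $|\alpha_0|+|\alpha_1|=o(W)$, and translating $\eta$ by
$(\alpha_0,\alpha_1)$ changes its law by $o(1)$.
\item Replace the resulting mean of $V$, which is
$nq+\pi+\sqrt n(\theta^*+\eta_0q+\eta_1q')$, by $\Lambda$. The difference has
norm $O(W^2)$, while the noise has scale $\sqrt n$.
\end{itemize}
Thus the law of $V$ is within $o(1)$ of the mixture over $\eta$ of
$\bigotimes_{j\le n}\cN(\Lambda_j,nq_j)$.

By \eqref{eq:Lambda}, Lemma~\ref{lem:one} applies to each coordinate. Use its
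second map for the $O(\log n)$ indices with $q_j\ge n^{-4/5}$. The total error
is $O(n^{-1/20}\log n)$. Use its first map for the other indices. For these,
$q_j\le n^{-7/10}q_j^{1/8}$, so the total error is at most
\[
\sum_{j:\,q_j<n^{-4/5}}\sqrt{nq_j/\pi_j}
\le n^{-1/20}\sum_{j\ge1}\big(j2^jq_j^{1/8}\big)^{1/2}=O(n^{-1/20}).
\]
This proves the first property.
\end{IEEEproof}

\begin{lemma}\label{lem:feasible}
If \eqref{eq:hyp} holds for infinitely many $n$, then every
$\ell>\max\{\ell_0,0\}$ is feasible.
\end{lemma}
\begin{IEEEproof}
Fix $\tau\in(0,1]$ and $D,S\ge1$. Constants $C$ below do not depend on them.
Let $U_D$ be $U$ clipped to $[-D,D]$, and let $u_0=E[U_D(\Psi)\mid G]$.
Clipping does not increase $E_p[U^2]$, and by \eqref{eq:L2} it changes $E_p[U]$
by at most $C/D$.

Apply Lemma~\ref{lem:ode} conditionally on the random weights of
Lemma~\ref{lem:sim}, using $\vartheta(\tau)$ in place of $\tau$ in
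\eqref{eq:ode1}, and then average. This is permitted because $\Delta_{P_\mu}$
is uniformly tight, and by \eqref{eq:L2} events of small probability
contribute little. Use Jensen's inequality for the convex functions $x^2$ and
$1/(x+\ell)$. Uniformly over $L(\mu)\le2S+1$, we obtain
\begin{gather*}
b_{u_0}(\mu_\tau)-b_{u_0}(\mu)+\int_0^\tau E_{\mu_t}[u_0^2]\,dt\le C/D+o(1),\\
b_{u_0}(\mu)\ge\frac1{L(\mu)+\ell}-C/D-o(1).
\end{gather*}
Let $u_1(y)=\tau^{-1}\int_0^\tau u_0(y+te_1/\gamma)\,dt$. Then
$\partial u_1(y)=(u_0(y+\tau e_1/\gamma)-u_0(y))/\tau$. So $|u_1|\le D$ and
$|\partial u_1|\le2D/\tau$, and for $L=L(\mu)\le2S$,
\[
r_{u_1}(\mu)\le\frac C{D\tau}+o(1),\qquad
b_{u_1}(\mu)\ge\frac1{L+\ell}-\frac\tau{\ell^2}-\frac CD-o(1).
\]
To cover all $\mu$, put $u=\chi(Y/S)\,u_1$, with $\chi$ as in the proof of
Lemma~\ref{lem:glue}. Since $E_\mu|\chi(Y/S)-\chi(L/S)|\le C/S$, every $\mu$
satisfies
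\[
r_u\le\chi(L/S)\,r_{u_1}+\frac{C(D^2+D/\tau)}S,\qquad
b_u\ge\chi(L/S)\,b_{u_1}-\frac{CD}S .
\]
Here $\chi(L/S)=0$ for $L\ge2S$, and $(1-\chi(L/S))/(L+\ell)\le1/S$ for all
$L$. Given $\epsilon>0$, choose $\tau$ small, then $D$ large, then $S$ large,
and then $n$ large. The resulting $u$ satisfies \eqref{eq:feasible}.
\end{IEEEproof}

\section{Bounds on the Third-Order Constant}
\label{sec:B}

It remains to bound $B$. Both bounds reduce to a single normal observation.
Below, $Z$ is standard normal.

\begin{lemma}\label{lem:Bup}
$B\le(2+\sqrt{8/\pi})\,\sigma<2.28$.
\end{lemma}
\begin{IEEEproof}
Let $k=2+\sqrt{8/\pi}$. Put $v(x)=1/(x+k)$ for $x\ge0$, and $v(x)=(1-x)/k$ for
$x<0$. This function is convex, so $E[v(t+Z)]\ge1/(t+k)$ for $t\ge0$. The
function $h=v^2+v'$ vanishes for $x>0$ and equals $((1-x)^2-k)/k^2$ for $x<0$.
So it is nonnegative to the left of $x_0=1-\sqrt k$ and nonpositive to the
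right. By the choice of $k$, $E[h(Z)]=0$. Hence, for $t\ge0$,
\[
E[h(t+Z)]=e^{-t^2/2}E[h(Z)e^{tZ}]\le e^{-t^2/2+tx_0}E[h(Z)]=0 .
\]
Thus $u=\sigma^{-1}v(Y/\sigma)$ satisfies \eqref{eq:feasible} with
$\ell=k\sigma$ and $\epsilon=0$.

To obtain test functions, make $v$ constant far to the left and convolve it
with a narrow normal density. These approximations converge to $v$ in
$L^2(\cN(t,1))$, uniformly in $t\ge0$. This suffices, because
$E[v'(t+Z)]=E[Zv(t+Z)]$. Finally, $k<3.596$ and $\sigma<0.6321$.
\end{IEEEproof}

The lower bound combines the information inequality with a chi-square bound;
see~\cite{Low10} for these two tools in the bounded normal mean problem.

\begin{lemma}\label{lem:Blow}
$B>1.84$.
\end{lemma}
\begin{IEEEproof}
In the inner product $\sum_{j\ge1}f_1(j)f_2(j)q_j$, the space $\cF$ is
orthogonal to the sequences $1$ and $j$. Let $f_0$ be the projection of
$\mathbb{I}(j=1)/q_1$ onto the orthogonal complement of these two sequences.
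Its inner product with any $f\in\cF$ is $f(1)$. From $q_1=m$,
$\sum q_j=(1-m)/\lambda$, $\sum jq_j=1$ and $\sum j^2q_j=1+\lambda$, we find
\[
I\triangleq\|f_0\|^2=f_0(1)=\frac1m-\frac{1-3m+4m^2}{1-m-2m^2}=0.21461\ldots
\]
Put $\sigma_0=\gamma/\sqrt I=0.6020\ldots$, and restrict attention to
$\mu=(\sigma_0t/\gamma)\delta_0$ with $t\ge0$. Then
$V=f_0\cdot G/\sqrt I\sim\cN(t,1)$. The residuals $f\cdot G-f(1)V/\sqrt I$ are
centered and independent of $V$. So for a test function $u$, the function
$v(x)=\sigma_0E[u\mid V=x]$ does not depend on $t$.

Let $\ell$ be feasible, let $u$ satisfy \eqref{eq:feasible}, and put
$k=\ell/\sigma_0$ and $y(t)=2E[v(t+Z)]$. Then $y'(t)=2E[Zv(t+Z)]$, and
\[
E\big[(2v(t+Z)+Z)^2\big]\le1+4\epsilon,\qquad y(t)\ge\frac2{t+k}-2\epsilon .
\]
Projecting $2v(t+Z)+Z$ on $1$ and $Z$ gives $y^2+(y'+1)^2\le1+4\epsilon$.
Pairing $2v(Z)+Z$ with $e^{tZ-t^2/2}$ gives
$y(t)+t\le\sqrt{1+4\epsilon}\,e^{t^2/2}$. Let $\epsilon\to0$. By the
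Arzel\`a-Ascoli theorem, there is a Lipschitz function $y$ with
\[
\frac2{t+k}\le y(t)\le\min\{1,\ e^{t^2/2}-t\},\qquad
y'\le-1+\sqrt{1-y^2}\quad\text{a.e.},
\]
where the last inequality passes to the limit in integrated form.

On $(0,1]$, define $F(y)=(1+\sqrt{1-y^2})/y+\arcsin y$. Then
$F'(y)=-1/(1-\sqrt{1-y^2})$, so $F(y(t))-t$ is nondecreasing. It is also at
most $F(2/(t+k))-t$, which tends to $k$ as $t\to\infty$. Taking $t=2/3$ gives
\[
k\ge F\big(e^{2/9}-\tfrac23\big)-\tfrac23>3.068 .
\]
Hence every feasible $\ell$ exceeds $3.068\times0.602>1.846$.
\end{IEEEproof}

Suppose that $\ell_0>\liminf n^{3/2}(R_n^*-K/n+An^{-4/3})$. Then
\eqref{eq:hyp} holds for infinitely many $n$, so Lemma~\ref{lem:feasible}
gives $\max\{\ell_0,0\}\ge B$. Since $B>0$, this means $\ell_0\ge B$. Together
with Theorem~\ref{thm:upper} and the last two lemmas, we obtain the main
result.

\begin{theorem}\label{thm:main}
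The minimax risk of missing mass estimation has the expansion
\[
R_n^*=\frac Kn-\frac A{n^{4/3}}+\frac B{n^{3/2}}+o\left(\frac1{n^{3/2}}\right).
\]
Here $K=m+m^2=0.6080\ldots$ and $A=a\,(2m(3m-1))^{2/3}=0.8974\ldots$. The
constant $B$ is given by \eqref{eq:B} and satisfies $1.84<B<2.28$.
\end{theorem}

The test functions in Lemma~\ref{lem:Bup} depend only on $Y$, and the
construction in Lemma~\ref{lem:glue} preserves this. Since
$Y(\hat G)=(mn+(\lambda-1)\Phi_1-2\Phi_2)/\sqrt n$, the resulting estimator
\eqref{eq:est}, \eqref{eq:U} uses only $\Phi_1$ and $\Phi_2$. For large $n$,
its worst-case risk is below $K/n-An^{-4/3}+2.28\,n^{-3/2}$, and hence within
$0.44\,n^{-3/2}$ of $R_n^*$.

\section{Summary and Future Directions}

We determined the minimax risk of missing mass estimation up to
$o(n^{-3/2})$. The worst-case risk of the Good-Turing estimator exceeds it by
$An^{-4/3}-Bn^{-3/2}+o(n^{-3/2})$. A correction based on singletons and
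doubletons is optimal through the second term.

Three questions remain. The first is to evaluate \eqref{eq:B} more precisely.
The second is whether a fixed finite number of the counts $\Phi_j$ suffices to
attain $B$. The third is the order of the remainder, for which our argument
gives no rate.

\end{document}
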